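# A Short Proof of a Corrected Loss Bound for Online Multi-task Ensemble Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**—ORION-ϵ is an online multi-task regression algorithm for combining ensemble forecasts. Its theoretical guarantee, Theorem 1 of Xu, Tan, Zhou and Luo, compares its average loss with that of an arbitrary fixed weight vector. That theorem cannot be proved at its stated strength, because it is false: we give a three-round counterexample in which every constant takes its smallest admissible value. We then prove a corrected bound of the same form for every run covered by the original hypotheses. The proof measures weights in the norm in which the update is an orthogonal projection. It consists of one completed square and a three-line telescoping estimate, and uses no eigendecomposition. We also prove the published inequality verbatim in two special cases.

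**Index Terms**—Online learning, multi-task learning, passive-aggressive algorithms, loss bounds.

## 1 Introduction

An ensemble forecast consists of several simulated trajectories of one system, which must be merged into a single prediction. The ORION framework of Xu et al. [1] learns the merging weights online and treats each lead time as a task. Its ϵ-insensitive version, ORION-ϵ, first shrinks the task-specific weights by means of a graph Laplacian. It then corrects the weights on the tasks whose error exceeds ϵ.

The main theorem of [1] bounds the average loss of this procedure. Its proof uses three spectral lemmas and tracks the Euclidean distance to a comparator. The correction step, however, is an orthogonal projection in a different norm. The mismatch puts an extra matrix inside the loss, and the resulting statement is false. Working in the norm of the projection repairs the statement and shortens the proof.

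This paper establishes three things:

- The published bound fails, and no constant factor on its remainder term restores it (Examples 1 and 2).
- A corrected bound holds for all admissible constants and all comparators, by a short self-contained argument (Theorem 1).
- The published bound holds verbatim when its constants are large enough (Proposition 1), or when the extra matrix is the identity.

Section 2 discusses earlier work and Section 3 recalls the algorithm and the published claim. Section 4 contains the counterexamples and proofs, and Section 5 concludes.

## 2 Related Work

The closest work is [1] itself. We know of no other proof of its Theorem 1 and of no earlier correction. The ingredients of our argument are standard and are credited below, but no cited result is used without proof.

### 2.1 Online Learning by Projection

Telescoping the squared distance to a comparator underlies the passive-aggressive analysis of Crammer et al. [2, Lemma 1], which [1] follows. Projecting onto several linear equations at once is the affine projection method of Ozeki and Umeda [3]. The distance identity we use for this step is a form of the energy conservation relation of adaptive filtering; see Shin and Sayed [4]. Our Lemma 1 is the quadratic case of the usual inequality for proximal steps. Such steps are analyzed in composite and implicit online learning by Duchi et al. [5], McMahan [6] and Song et al. [7].

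### 2.2 Norms for Online Multi-task Learning

Cavallanti et al. [8] analyze multi-task perceptrons in a norm defined by the task interaction matrix. Cesa-Bianchi et al. [9] develop this idea for mirror descent. We apply the same idea to the matrix that defines the ORION-ϵ update.

## 3 Problem Formulation

There are $T$ tasks and $d$ features. The weight vector is $\mathbf z=[\mathbf w_0;\mathbf v_1;\dots;\mathbf v_T]$, and task $t$ predicts $(\mathbf w_0+\mathbf v_t)^\top\mathbf x_t^{(n)}$ in round $n$. The parameters satisfy $\lambda,\beta>0$ and $\mu,\epsilon\ge0$. The path Laplacian $\mathbf L$ is given by $\mathbf a^\top\mathbf L\mathbf a=\sum_{t=2}^T(a_t-a_{t-1})^2$. Unmarked norms are Euclidean or the induced operator norm.

A task is *active* if it is labeled and its residual before the correction exceeds $\epsilon$ in absolute value. We write $s_t$ for the sign of that residual.

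TABLE 1: Notation

| Symbol | Definition |
|---|---|
| $\mathbf R$ | $\mathrm{diag}(\lambda\mathbf I_d,\ \beta\mathbf I_{Td})$ |
| $\mathbf Q$ | $\mathrm{diag}(\mathbf 0_{d\times d},\ (\mathbf L+\mu\mathbf I_T)\otimes\mathbf I_d)$ |
| $\mathbf H,\ \mathbf M$ | $\mathbf H=\mathbf R+\mathbf Q$ and $\mathbf M=\mathbf H^{-1}=\mathbf M^\top$ |
| $\ell_n(\mathbf z)$ | the vector with entries $s_t\big((\mathbf w_0+\mathbf v_t)^\top\mathbf x_t^{(n)}-y_t^{(n)}\big)-\epsilon$ for active $t$, as in [1, Eq. (6)] |
| $\mathbf X_n$ | the active columns of $\tilde{\mathbf X}^{(n)}\mathbf S\mathbf P$ in [1], so that $\ell_n(\mathbf z)=\mathbf X_n^\top\mathbf z+\ell_n(\mathbf 0)$ |
| $\mathbf A_n$ | $\mathbf M\mathbf X_n$ |

For a positive semidefinite matrix $\mathbf K$, let $\langle\mathbf a,\mathbf b\rangle_K=\mathbf a^\top\mathbf K\mathbf b$ and $\|\mathbf a\|_K^2=\langle\mathbf a,\mathbf a\rangle_K$.

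Starting from $\mathbf z_1=\mathbf 0$, ORION-ϵ applies the update [1, Eqs. (4), (6), (7)]

$$
\hat{\mathbf z}_n=\mathbf M\mathbf R\mathbf z_n,\qquad
\boldsymbol\tau_n=(\mathbf X_n^\top\mathbf M\mathbf X_n)^{-1}\ell_n(\hat{\mathbf z}_n),\qquad
\mathbf z_{n+1}=\hat{\mathbf z}_n-\mathbf A_n\boldsymbol\tau_n. \tag{1}
$$

The algorithm presupposes that the inverse exists. If no task is active, then $\ell_n$ and $\boldsymbol\tau_n$ have norm zero and $\mathbf z_{n+1}=\hat{\mathbf z}_n$. The restart strategy of [1] recomputes the most recent updates as labels arrive. As in the proof in [1], we study one chain $\mathbf z_1,\dots,\mathbf z_{N+1}$ satisfying (1).

Equation (1) gives $\ell_n(\mathbf z_{n+1})=\mathbf 0$. Hence, for all $\mathbf u$ and $\mathbf a$,

$$
\ell_n(\mathbf u)=\mathbf X_n^\top(\mathbf u-\mathbf z_{n+1}),\qquad
\mathbf a^\top\ell_n(\mathbf u)=\langle\mathbf A_n\mathbf a,\ \mathbf u-\mathbf z_{n+1}\rangle_H. \tag{2}
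$$

Theorem 1 of [1] assumes that, throughout the run,

$$
\|\boldsymbol\tau_n\|\le C,\qquad\|\mathbf z_n\|\le\Psi,\qquad\|\mathbf A_n\|\le\rho, \tag{3}
$$

where $C>0$. It claims that every $\mathbf u\in\mathbb R^{(T+1)d}$ satisfies

$$
\frac1N\sum_{n=1}^N\|\ell_n(\mathbf M^\top\hat{\mathbf z}_n)\|
\le\frac1N\sum_{n=1}^N\|\ell_n(\mathbf M^\top\mathbf u)\|
+\frac1{2C}\left[\frac{\|\mathbf u\|^2}{N}+\|\mathbf u\|\Psi+C^2\rho^2\right]. \tag{4}
$$

## 4 Theoretical Analysis of ORION-ϵ

### 4.1 Failure of the Published Bound

Both counterexamples use the same data. Take any $T\ge2$, and let $d=1$, $\mu=\epsilon=0$ and $\lambda=\beta=1/m$ with $m>0$. Every target equals $6$. All tasks in round $n$ have the same feature $x_n$, equal to $3$ for odd $n$ and $2$ for even $n$.

A constant target is consistent with overlapping forecast windows. We take the first $N$ windows to be fully labeled, as they are once the restarting algorithm has run for $T$ further rounds.

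Let $\mathbf E=[\mathbf 1^\top;\mathbf I_T]$ and $\mathbf e=\mathbf E\mathbf 1/(T+1)$. Since $\mathbf L\mathbf 1=\mathbf 0$, $\mathbf H\succeq\mathbf I/m$ and $\mathbf E^\top\mathbf E=\mathbf I+\mathbf 1\mathbf 1^\top$, we have

$$
\mathbf M\mathbf e=m\mathbf e,\quad \mathbf M\mathbf R\mathbf e=\mathbf e,\quad \mathbf E^\top\mathbf e=\mathbf 1,\quad \|\mathbf e\|^2=\frac{T}{T+1},\quad \|\mathbf M\mathbf E\|=m\sqrt{T+1}.
$$

Suppose $\mathbf z_n=p_n\mathbf e$ and $x_np_n\ne6$. Then $\hat{\mathbf z}_n=\mathbf z_n$, and all tasks are active with the common sign $\sigma_n=\operatorname{sign}(x_np_n-6)$. Thus $\mathbf X_n=\sigma_nx_n\mathbf E$, and (1) gives

$$
\ell_n(p\,\mathbf e)=\sigma_n(x_np-6)\mathbf 1,\qquad
\boldsymbol\tau_n=\frac{|x_np_n-6|}{m(T+1)x_n^2}\,\mathbf 1,\qquad
\mathbf z_{n+1}=\frac6{x_n}\,\mathbf e.
$$

Starting from $p_1=0$, these formulas determine the whole run.

TABLE 2: The run used in Examples 1 and 2

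| Round | $x_n$ | $p_n$ | $\sigma_n$ | Entries of $m(T+1)\boldsymbol\tau_n$ | Entries of $\ell_n(\mathbf M^\top\hat{\mathbf z}_n)$ |
|---|---|---|---|---|---|
| $n=1$ | 3 | 0 | $-1$ | $2/3$ | $6$ |
| $n$ even | 2 | 2 | $-1$ | $1/2$ | $6-4m$ |
| $n\ge3$ odd | 3 | 3 | $+1$ | $1/3$ | $9m-6$ |

For $N\ge3$, the smallest constants satisfying (3) are

$$
C=\frac{2\sqrt T}{3m(T+1)},\qquad\Psi=3\|\mathbf e\|,\qquad\rho=3m\sqrt{T+1}, \tag{5}
$$

and they give $C\rho^2/2=3m\sqrt T$.

**Example 1.** *Let $m=10$, $N=3$ and $\mathbf u=\mathbf 0$, with the constants (5). Inequality (4) becomes*

$$
\frac{6+34+84}{3}\sqrt T\le(6+30)\sqrt T,
$$

*that is, $124\le108$. Hence Theorem 1 of [1] is false.*

The failure does not depend on the short horizon, the reading of $\ell_n$, or the choice $\mu=\epsilon=0$:

- As $N\to\infty$, the left side tends to $59\sqrt T$ and the right side remains $36\sqrt T$.
- Reading $\ell_n$ as the vector of true ϵ-insensitive losses changes none of these norms. Clipping negative entries of $\ell_n$ to zero gives a left side tending to $42\sqrt T$ and a right side of at most $36\sqrt T$.
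- The three residuals are nonzero, so small changes in $\mu$ and $\epsilon$ preserve the signs and active sets. Both sides then vary continuously, and the violation persists for small positive $\mu$ and $\epsilon$.

**Example 2.** *Let $m\le2/3$ and $\mathbf u=2\mathbf e/m$. Keep $\Psi$ and $\rho$ from (5), and take the larger admissible constant $C=m^{-3/2}$. As $N\to\infty$, the left side of (4) tends to $(6-13m/2)\sqrt T$ and the comparator average tends to $\sqrt T$. The remainder tends to*

$$
\frac{\|\mathbf u\|\Psi}{2C}+\frac{C\rho^2}{2}\le\Big(3+\frac92(T+1)\Big)\sqrt m .
$$

*Letting $m\to0$ shows that (4) stays false when its remainder is multiplied by any fixed constant.*

The error in [1] lies in the last step of the proof. That step replaces $\boldsymbol\tau_n^\top\ell_n(\mathbf M^\top\hat{\mathbf z}_n)$ by $C\|\ell_n(\mathbf M^\top\hat{\mathbf z}_n)\|$ on the smaller side of an inequality, which uses Cauchy–Schwarz in the wrong direction. The same step also turns $2\|\mathbf u\|\Psi$ into $\|\mathbf u\|\Psi$.

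### 4.2 The Corrected Bound

We now measure weights in $\|\cdot\|_H$. Losses and multipliers keep the Euclidean norm.

**Lemma 1.** *For every $\mathbf u$,*

$$
\|\hat{\mathbf z}_n-\mathbf u\|_H^2\le\|\mathbf z_n-\mathbf u\|_H^2+\gamma_n,
\qquad\text{where }\gamma_n=\|\mathbf u\|_Q^2-\|\mathbf u-\mathbf z_n\|_Q^2 .
$$

*Proof.* The right side equals $f(\mathbf u)=\|\mathbf u-\mathbf z_n\|_R^2+\|\mathbf u\|_Q^2$. Since $\mathbf H\hat{\mathbf z}_n=\mathbf R\mathbf z_n$, completing the square gives $f(\mathbf u)=\|\mathbf u-\hat{\mathbf z}_n\|_H^2+f(\hat{\mathbf z}_n)$, and $f\ge0$. □

**Theorem 1.** *Suppose that $\|\boldsymbol\tau_n\|\le C$ and $\|\mathbf A_n\mathbf a\|_H\le\rho_H\|\mathbf a\|$ for all $n\le N$ and all $\mathbf a$, where $C>0$. Then every $\mathbf u$ satisfies*

$$
\frac1N\sum_{n=1}^N\|\ell_n(\hat{\mathbf z}_n)\|
\le\frac1N\sum_{n=1}^N\|\ell_n(\mathbf u)\|
+\frac1{2C}\left[\frac{\|\mathbf u\|_H^2}{N}+\Gamma+C^2\rho_H^2\right], \tag{6}
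$$

*where $\Gamma=\frac1N\sum_{n=1}^N\gamma_n\le\mathbf u^\top\mathbf Q\mathbf u$.*

*Proof.* Put $\mathbf g=\hat{\mathbf z}_n-\mathbf z_{n+1}=\mathbf A_n\boldsymbol\tau_n$. By (2), $\mathbf a^\top\ell_n(\hat{\mathbf z}_n)=\langle\mathbf A_n\mathbf a,\mathbf g\rangle_H$ for all $\mathbf a$, so $\|\ell_n(\hat{\mathbf z}_n)\|\le\rho_H\|\mathbf g\|_H$. Again by (2), $\langle\mathbf g,\mathbf u-\mathbf z_{n+1}\rangle_H=\boldsymbol\tau_n^\top\ell_n(\mathbf u)\le C\|\ell_n(\mathbf u)\|$. Using $2ab-a^2\le b^2$, expanding a square, and applying Lemma 1, we get

$$
\begin{aligned}
2C\|\ell_n(\hat{\mathbf z}_n)\|-C^2\rho_H^2
&\le\|\mathbf g\|_H^2\\
&=\|\hat{\mathbf z}_n-\mathbf u\|_H^2-\|\mathbf z_{n+1}-\mathbf u\|_H^2+2\langle\mathbf g,\mathbf u-\mathbf z_{n+1}\rangle_H\\
&\le\|\mathbf z_n-\mathbf u\|_H^2-\|\mathbf z_{n+1}-\mathbf u\|_H^2+\gamma_n+2C\|\ell_n(\mathbf u)\|.
\end{aligned}
$$

Sum over $n$, use $\mathbf z_1=\mathbf 0$, and divide by $2CN$. □

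### 4.3 Comparison with the Published Bound

**The loss.** The factor $\mathbf M^\top$ appears in (4) because the Euclidean adjoint of $\mathbf A_n$ is $\mathbf X_n^\top\mathbf M^\top$. Its adjoint for $\langle\cdot,\cdot\rangle_H$ is $\mathbf X_n^\top$. Thus (6) bounds the loss that the algorithm actually uses in (1).

**The middle term.** Theorem 1 needs no bound on the weights. If $\|\mathbf z_n\|_H\le\Psi_H$ is assumed, then

$$
\gamma_n\le2\langle\mathbf u,\mathbf z_n\rangle_Q\le2\|\mathbf u\|_Q\|\mathbf z_n\|_Q\le2\|\mathbf u\|_H\Psi_H .
$$

The coefficient $2$ is the one that the computation in [1] produces before its last step. It improves to the printed coefficient $1$ when $\beta\ge\mu+4$, because $\mathbf L\preceq4\mathbf I$ then gives $2\mathbf Q\preceq\mathbf H$. It also improves to $1$ when $\|\mathbf u\|_H\le\Psi_H$, because $\Gamma\le\|\mathbf u\|_H^2$.

**The hypotheses.** Under (3) we may take $\rho_H=\|\mathbf H\|^{1/2}\rho$ and $\Psi_H=\|\mathbf H\|^{1/2}\Psi$. So, with exactly the assumptions and constants of [1], every $\mathbf u$ satisfies

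$$
\frac1N\sum_{n=1}^N\|\ell_n(\hat{\mathbf z}_n)\|
\le\frac1N\sum_{n=1}^N\|\ell_n(\mathbf u)\|
+\frac{\|\mathbf H\|}{2C}\left[\frac{\|\mathbf u\|^2}{N}+2\|\mathbf u\|\Psi+C^2\rho^2\right].
$$

**The case $\mathbf M=\mathbf I$.** The variant ORION-ϵ-NR of [1, Sec. 6.4] sets $\mathbf Q=\mathbf 0$, and the proof of Theorem 1 applies to it unchanged. With $\lambda=\beta=1$ we have $\mathbf H=\mathbf M=\mathbf I$ and $\Gamma=0$. Then (6) gives (4) verbatim for all admissible constants, even without the term $\|\mathbf u\|\Psi$.

**Equality.** In the run of Section 4.1, take $N=1$, $\mathbf u=2\mathbf e$, $C$ as in (5), and $\rho_H^2=9m(T+1)$. The comparator loss and $\Gamma$ vanish, and (6) reads $6\sqrt T\le3\sqrt T+3\sqrt T$. The factor $1/(2C)$ therefore cannot be reduced.

### 4.4 Valid Bounds in the Euclidean Norm

Two statements about the loss in (4) do hold. For both, the following observation replaces the three spectral lemmas of [1].

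**Lemma 2.** $\|\hat{\mathbf z}_n\|^2+\|\mathbf z_n-\hat{\mathbf z}_n\|^2\le\|\mathbf z_n\|^2$.

*Proof.* From $\mathbf H\hat{\mathbf z}_n=\mathbf R\mathbf z_n$ we get $\mathbf z_n-\hat{\mathbf z}_n=\mathbf R^{-1}\mathbf Q\hat{\mathbf z}_n=\mathbf Q\hat{\mathbf z}_n/\beta$. This vector has nonnegative inner product with $\hat{\mathbf z}_n$. □

**Proposition 1.** *Assume (3), including $\|\mathbf z_{N+1}\|\le\Psi$. If $C\rho\ge2(1+\|\mathbf H\|)\Psi$, then (4) holds for every $\mathbf u$.*

*Proof.* By (2) and Lemma 2,

$$
\|\ell_n(\mathbf M^\top\hat{\mathbf z}_n)\|=\|\mathbf A_n^\top(\hat{\mathbf z}_n-\mathbf H\mathbf z_{n+1})\|\le\rho(1+\|\mathbf H\|)\Psi\le C\rho^2/2 .
$$

All other terms on the right side of (4) are nonnegative. □

The constants $C$ and $\rho$ can always be enlarged to meet this condition. So (4) is true if it is read as asserting only that suitable constants exist. That reading is weak, since the comparator plays no part in the proof.

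The second statement is what the argument of [1] establishes before its last step. We follow that argument, using Lemma 2.

**Proposition 2.** *Under (3), every $\mathbf u$ satisfies*

$$
\frac1N\sum_{n=1}^N\boldsymbol\tau_n^\top\big[\ell_n(\mathbf M^\top\hat{\mathbf z}_n)-\ell_n(\mathbf M^\top\mathbf u)\big]
\le\frac12\left[\frac{\|\mathbf u\|^2}{N}+2\|\mathbf u\|\Psi+C^2\rho^2\right].
$$

*Proof.* With $\mathbf g=\mathbf A_n\boldsymbol\tau_n$, twice the $n$-th summand equals

$$
2\mathbf g^\top(\hat{\mathbf z}_n-\mathbf u)=\|\hat{\mathbf z}_n-\mathbf u\|^2-\|\mathbf z_{n+1}-\mathbf u\|^2+\|\mathbf g\|^2 .
$$

Here $\|\mathbf g\|\le C\rho$, and Lemma 2 gives

$$
\|\hat{\mathbf z}_n-\mathbf u\|^2-\|\mathbf z_n-\mathbf u\|^2=\|\hat{\mathbf z}_n\|^2-\|\mathbf z_n\|^2+2\mathbf u^\top(\mathbf z_n-\hat{\mathbf z}_n)\le2\|\mathbf u\|\Psi .
$$

Sum over $n$, use $\mathbf z_1=\mathbf 0$, and divide by $2N$. □

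## 5 Conclusion

Theorem 1 of [1] is false as stated, so we have proved a corrected theorem in its place. The correction removes the factor $\mathbf M^\top$, measures weights in the norm of $\mathbf R+\mathbf Q$, and replaces $\|\mathbf u\|\Psi$ by $\Gamma$. Its proof needs no spectral analysis and no bound on the weights. Like the published bound, it contains terms that need not vanish as $N$ grows, so it does not by itself imply convergence. The experimental findings of [1] do not depend on either bound.

## References

[1] J. Xu, P.-N. Tan, J. Zhou, and L. Luo, "Online multi-task learning framework for ensemble forecasting," *IEEE Transactions on Knowledge and Data Engineering*, 2017.

[2] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer, "Online passive-aggressive algorithms," *JMLR*, vol. 7, pp. 551–585, 2006.

[3] K. Ozeki and T. Umeda, "An adaptive filtering algorithm using an orthogonal projection to an affine subspace and its properties," *Electronics and Communications in Japan*, vol. 67-A, no. 5, pp. 19–27, 1984.

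[4] H.-C. Shin and A. H. Sayed, "Mean-square performance of a family of affine projection algorithms," *IEEE Transactions on Signal Processing*, vol. 52, no. 1, pp. 90–102, 2004.

[5] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, "Composite objective mirror descent," in *COLT 2010*.

[6] H. B. McMahan, "A unified view of regularized dual averaging and mirror descent with implicit updates," arXiv:1009.3240, 2010.

[7] C. Song, J. Liu, H. Liu, Y. Jiang, and T. Zhang, "Fully implicit online learning," arXiv:1809.09350, 2018.

[8] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile, "Linear algorithms for online multitask classification," *JMLR*, vol. 11, pp. 2901–2934, 2010.

[9] N. Cesa-Bianchi, P. Laforgue, A. Paudice, and M. Pontil, "Multitask online mirror descent," arXiv:2106.02393, 2021.
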